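# The Convex Ordered Median Subtree Problem and Sparse Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A transit line or a cable network serves its customers along its whole length. When such a facility is placed on a tree under a length budget, it is a subtree, and its endpoints may lie inside edges. Rozanov and Tamir showed that for every convex ordered median (COM) objective the optimal subtrees can be chosen nested as the budget grows. For a general COM objective, however, computing one of these subtrees has required general linear programming.

In this paper we reduce the problem, on a tree with $n$ nodes and integer data at most $U$, to polylogarithmically many flow problems of nearly linear size. If the customer weights are 0 or 1, we find an exact optimum deterministically in $n^{1+o(1)}\log^{O(1)}U$ time. For arbitrary weights, a randomized algorithm reaches additive error $\varepsilon$ in $n^{3/2}\log^{O(1)}(nU/\varepsilon)$ time. To our knowledge these are the first subquadratic bounds for exact or high-accuracy solutions with a general COM objective.

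We also prove a converse. One unweighted subtree problem of linear size yields the optimal cost and node potentials of any minimum cost flow problem. Weighted instances do the same for flows with gains, given a bound on the potentials. Moreover, the nested family can have $2^{\Omega(\sqrt n)}$ breakpoints, so it cannot be traced in polynomial time.

The main tool is a sparse network that approximates an integral permutahedron within a factor of two around any prescribed integer point. We first apply it to the rooted problem, and then pass to the general problem by a nestedness argument.

## 1 Introduction

Location models ask where to put a server so that some function of its distances to the customers is small. If the server is a road, a pipeline or a transit line, it is modeled by a connected set, called an extensive facility. On a tree network such a facility is a subtree. In the tactical problem its length is bounded. In the strategic problem length is bought at a given price.

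For the median and center objectives, the structure of optimal subtrees was described by Minieka [10]. Nearly linear algorithms are known for these objectives and for their convex combination [18]. Puerto and Tamir [14] introduced the subtree model with the convex ordered median objective, which contains all three. They solved it by a linear program with $\Theta(n^2)$ variables, based on [12]. The formulation of Goemans [4] reduces the size to $O(n\log n)$, but it is not a flow problem. Specialized algorithms exist when the ordered median coefficients take two values [13, 14, 19].

Rozanov [16] and Rozanov and Tamir [17] proved that for every COM objective there is a piecewise linear, nested family of optimal subtrees. This suggests growing the optimal subtree from a point, as one does for the median and the center. It also raises the question of whether the general model can be solved about as fast as these special cases.

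The goal of this paper is to answer these questions. Growing the subtree can take a superpolynomial number of steps (Theorem 3.4.3). Nevertheless, for integer data of moderate size, the unweighted problem can be solved exactly in almost linear time, and the weighted problem to high accuracy in about $n^{3/2}$ time (Theorem 3.4.1). The flow algorithms that we use are appropriate to the problem, because the subtree problem contains the dual of the flow problem (Theorem 3.4.2). Our bounds depend on $\log U$. We do not pursue strong polynomiality, for which a bound of high degree has been announced for all linear programs [22].

The closest methods come from the minimization of sums of submodular functions.

- The known exact networks for a general concave function of cardinality have quadratically many arcs.
- Veldt, Benson and Kleinberg [20] obtain a $(1+\varepsilon)$-approximation with $O(\varepsilon^{-1}n\log n)$ arcs.
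- Kolmogorov [9] gives an exact scaling algorithm with about quadratic running time.
- Axiotis et al. [1] repeatedly replace a residual function by a cut function, with a loss polynomial in the size of its support.

We use the outer iteration of [1], the threshold formula of [12], and a chain of auxiliary nodes as in Ishikawa [6]. The new ingredient is Theorem 4.2.1, which approximates the residual function by a network of nearly linear size with a loss of only two. It also gives an exact almost linear algorithm for the problem of [20] with integer values (Appendix 9.2).

## 2 Examples

### 2.0.1 Finding a subtree by transferring coefficients

**Example 2.0.1** Three customers of unit weight are at the ends of a star with edge lengths 6, 5, 4. The facility contains the center, and each unit of its length costs 2. The service cost is four times the largest distance plus the second largest distance.

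Let $\pi$ be a convex combination of permutations of $(4,1,0)$. The service cost is at least the $\pi$-weighted sum of the distances. Hence the total cost is at least
$$6\min(2,\pi_1)+5\min(2,\pi_2)+4\min(2,\pi_3).$$
For $\pi=(4,1,0)$ this bound is 17. Transferring one unit from customer 1 to each of the others gives $\pi=(2,2,1)$ and the bound 26. The facility with arms 2, 1, 0 costs $20+6=26$, so it is optimal.

### 2.0.2 A network which carries half of every transfer

**Example 2.0.2** Add two relay nodes $R_1,R_2$ to the three customers, with the following arcs.

| arc | $1\to R_1$ | $1\to R_2$ | $2\to R_2$ | $R_1\to2$ | $R_1\to3$ | $R_2\to3$ | $R_1\to R_2$ |
|---|---|---|---|---|---|---|---|
| capacity | 2 | 2 | 1 | 2 | 3 | 1 | $\infty$ |

The transfer of Example 2.0.1 can be routed through $R_1$. The transfer from $(4,1,0)$ to $(1,4,0)$ cannot be routed, but half of it can. Section 4 constructs such a network in general. It carries only legal transfers, and it carries half of every legal transfer.

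## 3 Definitions

### 3.1 Tactical problem

Let $T=(V,E)$ be a tree with $V=\{v_1,\dots,v_n\}$, $n\ge2$, positive edge lengths $l_e$ and total length $L$. Edges are viewed as intervals. A *subtree* $Y$ is a nonempty closed connected set of points of $T$, and $L(Y)$ is its length. Node $v_i$ has a weight $w_i\ge0$. We write
$$y(Y)=\big(w_1d(v_1,Y),\dots,w_nd(v_n,Y)\big).$$
The instance is *unweighted* if all $w_i\in\{0,1\}$.

**Definition 3.1.1** Given $\lambda_1\ge\dots\ge\lambda_n\ge0$, the COM function is $F(y)=\sum_k\lambda_ky_{(k)}$, where $y_{(k)}$ is the $k$-th largest component of $y$. The *tactical problem* is:
$$\text{Find a subtree }Y\text{ that minimizes }F(y(Y))\text{ subject to }L(Y)\le t.\tag{1}$$
Its optimal value is denoted by $z^*(t)$.

In running time bounds, all $l_e,w_i,\lambda_k$ are integers at most $U$, where $U\ge2$, and $t\in[0,L]$ is an integer.

Put $\Lambda_s=\lambda_1+\dots+\lambda_s$ and $\pi(S)=\sum_{i\in S}\pi_i$. The *permutahedron* $\Pi$ is the convex hull of the permutations of $\lambda$. By Rado's theorem,
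$$\Pi=\{\pi:\ \pi(S)\le\Lambda_{|S|}\text{ for all }S\subseteq[n],\ \ \pi([n])=\Lambda_n\}.\tag{2}$$
We have $F(y)=\max_{\pi\in\Pi}\pi\cdot y$, so $F$ is convex and nondecreasing.

### 3.2 Rooted problem

In the rooted problem the subtree must contain a specified node. Let $X=\prod_e[0,l_e]$. For $x\in X$ put
$$|x|=\sum_ex_e,\qquad d_i(x)=\sum_{e\text{ above }v_i}(l_e-x_e),\qquad y(x)=(w_id_i(x))_i .$$
If $x_e$ is the length of a rooted subtree on edge $e$, then $d_i(x)$ is the distance from $v_i$ to that subtree.

**Lemma 3.2.1** (cf. [14]) From $x\in X$ one can compute in linear time a rooted subtree $Y$ with $L(Y)\le|x|$ and $y(Y)\le y(x)$.

**Proof** Moving length from an edge to a non-full edge above it increases no $d_i$. Among the vectors $x'\in X$ with $|x'|=|x|$ and $d(x')\le d(x)$, one that minimizes $\sum_e\operatorname{depth}(e)x'_e$ therefore represents a subtree. So the smallest rooted subtree within distance $d_i(x)$ of every $v_i$ has length at most $|x|$. It is found by computing bottom-up, for each node $v$, the minimum of $d_i(x)-d(v,v_i)$ over the descendants $v_i$ of $v$, including $v$. ∎

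Thus the rooted problem is:
$$\text{Find }x\in X\text{ that minimizes }F(y(x))\text{ subject to }|x|\le t.\tag{3}$$
Put $W_e(\pi)=\sum_{v_i\text{ below }e}w_i\pi_i$. Then
$$\pi\cdot y(x)=\sum_eW_e(\pi)(l_e-x_e).\tag{4}$$

### 3.3 Flow problems

A *flow problem* has a supply $b_v$ at each node, and a capacity $u_a$, a cost $c_a$ and a gain $\gamma_a>0$ on each arc. It asks to minimize $c\cdot f$ subject to $0\le f\le u$ and
$$\sum_{a\text{ leaving }v}f_a-\sum_{a\text{ entering }v}\gamma_af_a=b_v\quad\text{for all }v.\tag{5}$$
It is *ordinary* if all gains are 1. If it is feasible, LP duality shows that its minimum cost is $-\min_pD(p)$, where
$$D(p)=b\cdot p+\sum_{a=(i,j)}u_a(\gamma_ap_j-p_i-c_a)^+ .\tag{6}$$
Minimizers of $D$ are called *optimal potentials*. A *$\delta$-solution* is a vector $0\le f\le u$ that satisfies each equation (5) within $\delta$ and costs at most the optimum plus $\delta$.

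We use two known algorithms.

**Theorem 3.3.1** [2] An integral optimal flow of a feasible ordinary problem with $m$ arcs and integer data of absolute value at most $U$ can be computed deterministically in $m^{1+o(1)}\log^2U$ time.

Integral optimal potentials are then given by shortest path distances in the residual network from an added source. One more flow computation finds them. Send one unit from the source to each node, and read the distances along the arcs that carry flow.

**Theorem 3.3.2** ([7], improving [3]) Consider a feasible flow problem with $\nu$ nodes, $m$ arcs, and rational data with numerators and denominators bounded by $U$. A randomized algorithm finds a $\delta$-solution, with high probability, in $(m+\nu^{3/2})\log^{O(1)}(mU/\delta)$ time.

In our networks, infinite capacities can be replaced by numbers polynomial in the other data without changing the optimum. We do so when calling these algorithms.

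### 3.4 Main results

**Theorem 3.4.1** Consider problem (1) with integer data as above.

1. If the instance is unweighted, an optimal subtree can be found by solving $O(\log^2(nU))$ ordinary flow problems with $O(n)$ nodes and $O(n\log(nU))$ arcs. The algorithm is deterministic and takes $n^{1+o(1)}\log^{O(1)}U$ time.
2. For arbitrary weights and $0<\varepsilon<1$, put $\ell=\log(nU/\varepsilon)$. A subtree of length at most $t$ and cost at most $z^*(t)+\varepsilon$ can be found from $\delta$-solutions, $\delta=\Theta(1/n)$, of $O(\ell^2)$ flow problems with $O(n)$ nodes, $O(n\ell)$ arcs and $O(\ell)$-bit data. This takes $n^{3/2}\ell^{O(1)}$ time and succeeds with high probability.

**Theorem 3.4.2** Consider a feasible flow problem with $\nu\ge2$ nodes and $m\ge1$ arcs. Suppose we are given $M>0$ such that some optimal potentials lie in $[-M,M]$. In $O((m+\nu)\log(m+\nu))$ operations one can construct a constant $C$ and an instance of (1), on a tree of depth two with $O(m+\nu)$ nodes, such that:

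- the minimum flow cost is $C-z^*(t)$;
- optimal potentials can be read from every optimal subtree;
- the instance is unweighted if the flow problem is ordinary.

For an ordinary problem one may take $M=1+\nu\max_a|c_a|$. The theorem provides the cost and the potentials, not the flow itself.

**Theorem 3.4.3** For every $k\ge2$ there is an unweighted instance with $O(k^2)$ nodes in which $z^*(t)$ has at least $2^{k-1}$ breakpoints.

Theorem 3.4.1 is proved in Sections 4–6, and the other two in Section 7.

## 4 Network Approach

In this section $\lambda$ is any nonincreasing integer vector with $\lambda_1-\lambda_n\le U$. Its entries may be negative. Fix an integer point $\pi\in\Pi$, and note that $\lambda_n\le\pi_i\le\lambda_1$ for all $i$.

### 4.1 The slack of a set

Define
$$\sigma(S)=\Lambda_{|S|}-\pi(S),\qquad \psi_k=\sum_j(\lambda_j-\lambda_k)^+-\sum_i(\pi_i-\lambda_k)^+ .$$

**Lemma 4.1.1** All $\psi_k$ are nonnegative, $\psi_1=\psi_n=0$, and for every $S\subseteq[n]$,
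$$\sigma(S)=\min_{1\le k\le n}\Big\{\psi_k+\sum_{i\in S}(\lambda_k-\pi_i)^++\sum_{i\notin S}(\pi_i-\lambda_k)^+\Big\}.\tag{7}$$

**Proof** As in [12], for $0\le s\le n$,
$$\Lambda_s\le s\lambda_k+\sum_j(\lambda_j-\lambda_k)^+,\tag{8}$$
with equality for $k=\max(s,1)$. Applying (2) and (8) to the set $\{i:\pi_i>\lambda_k\}$ gives $\psi_k\ge0$. Both sums defining $\psi_1$ vanish. Both sums defining $\psi_n$ equal $\Lambda_n-n\lambda_n$.

By (8),
$$\sigma(S)=\min_k\Big\{\psi_k+\sum_i(\pi_i-\lambda_k)^++\sum_{i\in S}(\lambda_k-\pi_i)\Big\}.$$
For $i\in S$, use $(\pi_i-\lambda_k)^++(\lambda_k-\pi_i)=(\lambda_k-\pi_i)^+$. ∎

Every term in (7) is nonnegative. We may therefore round the terms separately and keep a multiplicative guarantee, even when $\sigma(S)$ is a small difference of large numbers.

### 4.2 The transfer network

The network $N(\pi)$ has *terminals* $1,\dots,n$ and *relay nodes* $R_1,\dots,R_{n-1}$. Put $\kappa_0=1$ and $\kappa_s=2^{s-1}$ for $s\ge1$. There are three types of arcs. In types II and III, $i$ ranges over the terminals and $s$ over $0,\dots,\lfloor\log_2U\rfloor$.

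- **Type I.** For $2\le k\le n-1$, an arc $R_k\to R_{k-1}$ of capacity $\psi_k$, and an arc $R_{k-1}\to R_k$ of infinite capacity.
- **Type II.** An arc $R_j\to i$ of capacity $\kappa_s$, where $j=|\{k:\lambda_k\ge\pi_i+2^s\}|$, provided $j\ge1$.
- **Type III.** An arc $i\to R_j$ of capacity $\kappa_s$, where $j=|\{k:\lambda_k>\pi_i-2^s\}|$, provided $j\le n-1$.

Since $\lambda_n\le\pi_i\le\lambda_1$, each index $j$ used lies in $\{1,\dots,n-1\}$. There are $O(n\log U)$ arcs. Sorting, prefix sums and binary search construct them in $O(n\log n\log U)$ operations.

Consider the flows in $N(\pi)$ that respect the capacities and are conserved at the relay nodes. Let $Q(\pi)\subseteq\mathbb R^n$ be the set of their vectors of net inflows at the terminals. Let $\operatorname{cap}(S)$ be the least capacity entering a node set whose set of terminals is $S$.

**Theorem 4.2.1** For every $S$ we have $\sigma(S)/2\le\operatorname{cap}(S)\le\sigma(S)$. Consequently,
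$$\tfrac12(\Pi-\pi)\ \subseteq\ Q(\pi)\ \subseteq\ \Pi-\pi .\tag{9}$$

**Proof** For an integer $a$, put $\langle a\rangle=\sum_{s\ge0:\,2^s\le a}\kappa_s$. This is 0 if $a\le0$, and otherwise it is the largest power of two not exceeding $a$. Hence $a^+/2\le\langle a\rangle\le a^+$.

If no infinite arc enters a node set with terminals $S$, the set has the form $S\cup\{R_1,\dots,R_{k-1}\}$ with $1\le k\le n$. We count the capacity entering this set.

- Type I contributes $\psi_k$. This includes $k=1$ and $k=n$, because $\psi_1=\psi_n=0$.
- A type II arc enters exactly when $i\in S$ and $j\ge k$. The latter condition means $\lambda_k-\pi_i\ge2^s$.
- A type III arc enters exactly when $i\notin S$ and $j<k$. The latter condition means $\pi_i-\lambda_k\ge2^s$.

Therefore
$$\operatorname{cap}(S)=\min_k\Big\{\psi_k+\sum_{i\in S}\langle\lambda_k-\pi_i\rangle+\sum_{i\notin S}\langle\pi_i-\lambda_k\rangle\Big\}.$$
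Comparison with (7) proves the first assertion.

By Gale's feasibility theorem, $\Delta\in Q(\pi)$ if and only if $\Delta([n])=0$ and $\Delta(S)\le\operatorname{cap}(S)$ for all $S$. By (2), the set $\Pi-\pi$ has the same description with $\sigma$ in place of $\operatorname{cap}$. This gives (9). ∎

## 5 Solution of the Rooted Problem

### 5.1 Proof guide lines

We put a price $\alpha$ on length. The dual of the resulting problem maximizes a concave function over $\Pi$. Given a current point $\pi$, we maximize this function over $\pi+Q(\pi)$ instead, which is a sparse flow problem. By (9), the new point lies in $\Pi$ and is at least as good as the midpoint between $\pi$ and an optimum. Each step therefore halves the remaining gap. It remains to recover a subtree and to search for $\alpha$. Section 5.2 does this exactly for unweighted instances, and Section 5.3 does it approximately for all weights.

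### 5.2 The unweighted problem

Define
$$H(\alpha)=\min_{x\in X}\{F(y(x))+\alpha|x|\},$$
$$\Phi_\alpha(\pi)=\min_{x\in X}\{\pi\cdot y(x)+\alpha|x|\}=\sum_el_e\min(\alpha,W_e(\pi)).$$
The last equality follows from (4). The function $\Phi_\alpha$ is concave, and the minimax theorem gives $H(\alpha)=\max_{\pi\in\Pi}\Phi_\alpha(\pi)$.

**Lemma 5.2.1** For an unweighted instance and an integer $\alpha\ge1$, an integer vector $x$ attaining $H(\alpha)$ can be found by $O(\log(2\alpha L))$ ordinary flow computations with $O(n)$ nodes and $O(n\log U)$ arcs.

**Proof** Given an integer $\pi\in\Pi$, form the following flow problem.

- Take $N(\pi)$ with zero costs. Identify terminal $i$ with $v_i$ if $w_i=1$, and with the root if $w_i=0$.
- Give terminal $i$ the supply $\pi_i$, and give the root an additional supply $-\Lambda_n$.
- Replace each edge $e$ by two arcs directed toward the root. One has capacity $\alpha$ and cost $-l_e$. The other has infinite capacity and cost 0.

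A feasible flow determines a vector $\Delta\in Q(\pi)$, and its total flow along $e$ is $W_e(\pi+\Delta)$. Conversely, every $\Delta\in Q(\pi)$ extends to a feasible flow, because $\pi+\Delta\in\Pi$ is nonnegative. Thus the minimum cost is $-\max_{\Delta\in Q(\pi)}\Phi_\alpha(\pi+\Delta)$. By (9) and concavity, an integral optimal flow gives an integer point $\pi'=\pi+\Delta\in\Pi$ with
$$\Phi_\alpha(\pi')\ge\tfrac12\big(\Phi_\alpha(\pi)+H(\alpha)\big).\tag{10}$$

Start with $\pi=\lambda$, and repeat until the value does not increase. The initial gap is at most $\alpha L$ and the values are integers, so there are $O(\log(2\alpha L))$ steps. By (10), the final $\pi$ satisfies $\Phi_\alpha(\pi)=H(\alpha)$.

Let $p$ be integral optimal potentials of the last flow problem, shifted to vanish at the root. Then $D(p)=H(\alpha)$. For an edge $e$ with lower end $v$ and upper end $v'$, the infinite arc forces $p_v\ge p_{v'}$. Put
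$$x_e=(l_e-p_v+p_{v'})^+\in[0,l_e].$$
Let $q_i=w_ip_{v_i}$, which is the potential of terminal $i$. Since $l_e-x_e\le p_v-p_{v'}$, we have $y(x)\le q$.

The arcs of $N(\pi)$ contribute at least $\Delta\cdot q$ to (6), for every $\Delta\in Q(\pi)$. By (9), they contribute at least $\frac12(F(q)-\pi\cdot q)$. Hence
$$\begin{aligned}H(\alpha)=D(p)&\ge\pi\cdot q+\alpha|x|+\tfrac12\big(F(q)-\pi\cdot q\big)\\&\ge\tfrac12\Phi_\alpha(\pi)+\tfrac12\big(F(y(x))+\alpha|x|\big).\end{aligned}$$
As $\Phi_\alpha(\pi)=H(\alpha)$, the vector $x$ is optimal. ∎

**Proposition 5.2.2** Part 1 of Theorem 3.4.1 holds for the rooted problem.

**Proof** Lemma 5.2.1 applies to any rational $\alpha>0$ after multiplying $\alpha$ and $\lambda$ by its denominator. For $\alpha\le0$ the vector $x=l$ is optimal. So $H$ is the lower envelope of finitely many lines with integer intercepts and integer slopes in $[0,L]$. Its breakpoints have denominators at most $L$, and are therefore at least $L^{-2}$ apart.

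We maintain prices $a<b$ and corresponding minimizers $x^a,x^b$ with $|x^a|\ge t\ge|x^b|$. Initially $a=0$ and $x^a=l$, while $b=\Lambda_n+1$ and $x^b=0$. The latter is a minimizer because $W_e(\pi)\le\Lambda_n$ on $\Pi$. Bisect until $b-a<L^{-2}$. This takes $O(\log(nU))$ applications of Lemma 5.2.1, all with numbers bounded by $(nU)^{O(1)}$.

Now $[a,b]$ contains at most one breakpoint. Let $\alpha^*$ be that breakpoint, or $a$ if there is none. Both $x^a$ and $x^b$ attain $H(\alpha^*)$, and so does their convex combination $x$ with $|x|=t$. Every $x'$ feasible in (3) satisfies
$$F(y(x'))\ge H(\alpha^*)-\alpha^*t=F(y(x)).$$
Lemma 3.2.1 gives the subtree, and Theorem 3.3.1 gives the running time. ∎

### 5.3 The weighted problem

Here the weights become gains, and only approximate flows are available. To recover $x$ without potentials, we add a quadratic term to the objective, as in [11].

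Let $\eta$ be a large integer, to be fixed below. Replace $\lambda$ by $\eta^2\lambda$, so that $F$ and $\Pi$ now refer to the scaled vector. Put $A=\eta^2nU^2$. Then $0\le W_e(\pi)\le A$ on $\Pi$. For $\alpha\ge0$ define
$$\varphi_e(W)=\min_{0\le\xi\le l_e}\Big\{W(l_e-\xi)+\alpha\xi+\frac\eta2\xi^2\Big\},$$
$$\Psi_\alpha(\pi)=\min_{x\in X}\Big\{\pi\cdot y(x)+\frac\eta2\|x\|_2^2+\alpha(|x|-t)\Big\}=\sum_e\varphi_e(W_e(\pi))-\alpha t.\tag{11}$$
Each $\varphi_e$ is concave and $l_e$-Lipschitz. The minimizer in (11) is explicit: $x_e$ is $(W_e(\pi)-\alpha)/\eta$, truncated to $[0,l_e]$.

Put $h(\alpha)=\max_{\pi\in\Pi}\Psi_\alpha(\pi)$. Since (11) is jointly concave in $(\pi,\alpha)$, the function $h$ is concave. It is also $L$-Lipschitz, and nonincreasing for $\alpha\ge A$. The minimax theorem and Lagrange duality give
$$\max_{0\le\alpha\le A}h(\alpha)=z_\eta:=\min\Big\{F(y(x))+\frac\eta2\|x\|_2^2:\ x\in X,\ |x|\le t\Big\}.\tag{12}$$

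**Lemma 5.3.1** Let $\alpha\in[0,A]$ be a rational with $O(\log A)$ bits. From $(1/n)$-solutions of $O(\log A)$ flow problems with $O(n)$ nodes, $O(n\log A)$ arcs and $O(\log A)$-bit data, one can find $\pi\in\Pi$ with $\Psi_\alpha(\pi)\ge h(\alpha)-E$. Here $E=(nU)^{O(1)}$ does not depend on $\eta$.

**Proof** We describe one step from an integer point $\pi\in\Pi$. Put $W_e^0=W_e(\pi)$. In the spirit of the scaling method of [5], let $\tilde\varphi_e$ be the linear interpolation of $\varphi_e$ at $0$, $A$, $W_e^0$, and all points $W_e^0\pm2^s$, $s=0,1,\dots$, that lie in $[0,A]$. It is concave, and $\tilde\varphi_e\le\varphi_e$. For every $W\in[0,A]$,
$$\tilde\varphi_e\Big(\frac{W_e^0+W}2\Big)\ge\frac{\varphi_e(W_e^0)+\varphi_e(W)}2-l_e .\tag{13}$$
Indeed, if $|W-W_e^0|\ge1$, an interpolation point lies between the midpoint and $W$, and concavity gives (13) without the term $-l_e$. Otherwise (13) follows from the Lipschitz bound.

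Form the following flow problem.

- Take $N(\pi)$ with zero costs, and give terminal $i$ the supply $\pi_i$.
- Add an uncapacitated zero-cost arc from $i$ to $v_i$ with gain $w_i$. If $w_i=0$, direct it to the root, with gain 1.
- Replace each edge $e$ by parallel arcs toward the root, one for each piece of $\tilde\varphi_e$. The capacity is the length of the piece, and the cost is minus its slope.
- Attach to the root an uncapacitated zero-cost cycle of gain $1/2$, which absorbs the arriving flow.

Up to sign and an additive constant, its optimal value is $\max_{\Delta\in Q(\pi)}\sum_e\tilde\varphi_e(W_e(\pi+\Delta))$.

Take a $(1/n)$-solution. Let $\tilde W_e$ be its total flow along $e$, and let $\Delta$ be its vector of net inflows at the terminals along the arcs of $N(\pi)$. Compare it with the midpoint of $\pi$ and a maximizer of $\Psi_\alpha$. By (9) and (13),
$$\sum_e\varphi_e(\tilde W_e)-\alpha t\ge\tfrac12\big(\Psi_\alpha(\pi)+h(\alpha)\big)-L-1.$$
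Summing the errors in (5) gives
$$|\tilde W_e-W_e(\pi+\Delta)|\le U+1,\qquad|\Delta([n])|\le1,\qquad\Delta(S)\le\operatorname{cap}(S)+1\le\sigma(S)+1.$$
Lemma 9.1.1 now rounds $\pi+\Delta$ to an integer point $\pi'\in\Pi$ at $\ell_1$-distance at most $4n+1$. By the Lipschitz bounds,
$$\Psi_\alpha(\pi')\ge\tfrac12\big(\Psi_\alpha(\pi)+h(\alpha)\big)-E_0,\qquad E_0=O(nUL).$$
Starting from $\pi=\lambda$, the gap is at most $AL$. After $O(\log A)$ steps it is at most $E=2E_0+1$. ∎

**Proposition 5.3.2** Part 2 of Theorem 3.4.1 holds for the rooted problem.

**Proof** Maximize $h$ on $[0,A]$ by trisection. In each round, apply Lemma 5.3.1 at the two interior points, and discard the outer third next to the smaller estimate. By concavity, the maximum of $h$ over the current interval drops by at most $E$ per round. After $O(\log A)$ rounds the interval has length at most 1. We obtain $\alpha\ge0$ and $\pi\in\Pi$ with
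$$\Psi_\alpha(\pi)\ge z_\eta-E',\qquad E'=(nU)^{O(1)}\log A .$$

Let $x$ be the minimizer in (11), and let $x^\circ$ be the minimizer in (12). The expression minimized in (11) is $\eta$-strongly convex, and its value at $x^\circ$ is at most $z_\eta$. Therefore $\frac\eta2\|x-x^\circ\|_2^2\le E'$.

If $|x|>t$, scale $x$ down to length $t$. The resulting vector is feasible and lies within $\ell_1$-distance $2\sqrt{2nE'/\eta}$ of $x^\circ$. The function $F(y(\cdot))$ is $A$-Lipschitz in this norm. Also, $F(y(x^\circ))$ exceeds the optimum of (3) by at most $\eta nU^2/2$. Dividing by $\eta^2$, the error in the original problem is at most
$$\frac{nU^2}{2\eta}+2nU^2\sqrt{2nE'/\eta}.$$
This is at most $\varepsilon$ when $\eta=\lceil nU/\varepsilon\rceil^{c}$ for a sufficiently large absolute constant $c$. Then $\log A=O(\ell)$, and we have solved $O(\ell^2)$ flow problems.

Lemma 3.2.1 gives the subtree, and Theorem 3.3.2 gives the running time. To make all calls succeed with high probability, repeat each call $O(\ell)$ times and keep the cheapest output that satisfies the constraints within $\delta$. ∎

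## 6 Solution of the General (Unrooted) Tree Problem

The nested family of [16, 17] starts at a particular optimal point. We need to start at whichever optimal point an algorithm returns, so we give a direct proof. Its central inequality is of the kind used by Quah [15].

**Lemma 6.0.1** Let $v_0$ be an optimal solution of (1) for $t=0$. For every $t$, some optimal subtree contains $v_0$. If $v_0$ is the only optimal point, then every optimal subtree contains it.

**Proof** For $y\ge0$ we have $F(y)=\int_0^\infty\Lambda_{|\{i:\,y_i>s\}|}\,ds$. Since $\Lambda$ is concave, $F$ is submodular:
$$F(y\vee y')+F(y\wedge y')\le F(y)+F(y').\tag{14}$$

Let $Y$ be a subtree that does not contain $v_0$. We construct a subtree that is closer to $v_0$, is no longer, and costs no more. If $Y$ is a point, take $\{v_0\}$.

Otherwise let $\tau=L(Y)$, and let $q$ be the point of $Y$ nearest to $v_0$. Let $q'$ be the point at distance $\theta\tau$ from $q$ on the path to $v_0$. Choose $\theta\in(0,1)$ so small that no node lies strictly between $q$ and $q'$. Let $B$ be the set of indices $i$ for which the path from $v_i$ to $q$ contains $q'$.

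Define $u=y(q)-y(Y)$. Define $b$ by $b_i=\theta\tau w_i$ for $i\in B$, and $b_i=0$ otherwise. Then $0\le u_i\le\tau w_i$, and $u$ vanishes on $B$.

Root the tree at $q$, multiply the edge vector of $Y$ by $1-\theta$, apply Lemma 3.2.1, and add the segment $[q,q']$. We obtain a subtree $Y'$ with $L(Y')\le\tau$. Moreover,
$$y(Y')\le y(Y)+\theta u-b,\qquad y(q')\ge y(q)+\theta u-b .$$
Convexity in the direction $u$ gives
$$F(y(Y)+\theta u-b)-F(y(Y)-b)\le F(y(q)+\theta u-b)-F(y(q)-b).$$
Inequality (14), applied to $y(Y)$ and $y(q)-b$, gives
$$F(y(Y)-b)-F(y(Y))\le F(y(q)-b)-F(y(q)).$$
Adding these and using monotonicity,
$$F(y(Y'))-F(y(Y))\le F(y(q'))-F(y(q))\le0 .$$
The last inequality holds because the point objective is convex along the path from $q$ to its minimizer $v_0$.

For the first assertion, apply the construction to an optimal subtree nearest to $v_0$, which exists by compactness. If $v_0$ is the only optimal point, the construction strictly lowers the cost, which gives the second assertion. ∎

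**Proof of Theorem 3.4.1** An optimal point $v_0$ of a COM objective on a tree can be found in $O(n\log^2n)$ operations [8]. It is a node, or a point of an edge at which two weighted distance functions cross. Its position therefore has a denominator at most $2U$.

If $v_0$ is not a node, insert it as a node of weight zero, append a zero to $\lambda$, and multiply all lengths and $t$ by that denominator. By Lemma 6.0.1 it suffices to solve the problem rooted at $v_0$. Apply Proposition 5.2.2 or Proposition 5.3.2. ∎

## 7 Converse Results

### 7.1 Representation of a network by a tree

**Lemma 7.1.1** Let $\nu\ge3$, $m\ge1$, $\tau>0$, and
$$g(x)=\sum_{v=1}^\nu\beta_vx_v+\sum_{a=1}^mu_a\big(\gamma_ax_{j(a)}-x_{i(a)}-c_a\big)^+,\qquad u_a\ge0,\ \gamma_a>0.\tag{15}$$
In $O((m+\nu)\log(m+\nu))$ operations one can construct constants $C_0,K$ and a COM instance such that
$$z^*(t)=C_0-Kt+\min\{g(x):x\ge0,\ |x|=t\}\qquad(0\le t\le\tau).\tag{16}$$
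The tree has depth two and $O(m+\nu)$ nodes, and the weights lie in $\{0,1,\gamma_1,\dots,\gamma_m\}$. The lengths of any optimal subtree on the edges at the root form a minimizer in (16).

**Proof** Join a root to $\nu$ hubs by edges of length $\tau$. The root and the hubs have weight zero, and the last $\nu+1$ entries of $\lambda$ are zero. All other nodes are leaves attached to hubs. A rooted subtree of length at most $\tau$ is described by its lengths $x_v$ on the hub edges.

Choose an integer $G>2\max_a(\gamma_a(\tau+1)+\tau+|c_a|)$, and put $\rho_a=\lceil aG/\gamma_a\rceil$. For each $a$ create two leaves:

- a leaf of weight $\gamma_a$ at hub $j(a)$, at distance $\rho_a$ from the root;
- a leaf of weight 1 at hub $i(a)$, at distance $\gamma_a\rho_a-c_a$ from the root.

Both distances exceed $\tau$. The weighted distances of these leaves to the subtree are
$$y_a=\gamma_a\rho_a-\gamma_ax_{j(a)},\qquad y'_a=\gamma_a\rho_a-c_a-x_{i(a)}.$$
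Both differ from $aG$ by less than $G/2$. So the pair always occupies the same two consecutive ranks.

Give these ranks the coefficients $\mu_a+u_a$ and $\mu_a$, where $\mu_a=u_1+\dots+u_{a-1}$. The pair then contributes
$$\mu_a(y_a+y_a')+u_ay_a+u_a\big(\gamma_ax_{j(a)}-x_{i(a)}-c_a\big)^+$$
to $F$. Write the sum over $a$ of the first two terms as a constant minus $\sum_v\zeta_vx_v$. Put
$$\Gamma=\max_v|\beta_v|+\sum_au_a(1+\gamma_a),\qquad K=1+3\Gamma+\max_v\zeta_v .$$

Sort the numbers $K-\zeta_v-\beta_v$ in increasing order. If $v$ is in position $s$, attach to hub $v$ one more leaf of weight 1, at distance $(m+s)G$ from the root. This leaf has a fixed rank above all the pairs. Give that rank the coefficient $K-\zeta_v-\beta_v$. These coefficients are at least $\sum_au_a$, so $\lambda$ is nonincreasing and nonnegative. For $x\in[0,\tau]^\nu$ we obtain
$$F=C_0-K|x|+g(x).\tag{17}$$
Since $K>\Gamma$, this is strictly decreasing in every $x_v$. The lemma follows for the rooted problem.

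It remains to show that every optimal subtree contains the root. Let $\pi$ be a permutation of $\lambda$ with $F(y(\text{root}))=\pi\cdot y(\text{root})$. The sum of $w_i\pi_i$ over branch $v$ is minus the coefficient of $x_v$ in (17), after each positive part has been replaced by its argument or by zero. So it lies in $[K-\Gamma,K+\Gamma]$.

Since $\nu\ge3$ and $K>3\Gamma$, each branch has less than half of the total. Hence every point $q$ other than the root satisfies
$$F(y(q))\ge\pi\cdot y(q)>\pi\cdot y(\text{root})=F(y(\text{root})).$$
The root is the only optimal point, and Lemma 6.0.1 applies. ∎

**Proof of Theorem 3.4.2** Substitute $p_v=x_v-M$ in (6). Up to a constant, we obtain a function of the form (15). Add one variable on which this function does not depend, and put $t=\tau=2\nu M$. Every $p\in[-M,M]^\nu$ corresponds to some $x\ge0$ with $|x|=t$, because the added variable absorbs the remaining length. Thus the minimum in (16) equals $\min D$ up to a known constant, and each minimizer gives optimal potentials. Apply Lemma 7.1.1. ∎

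The construction keeps the numbers small. If the data and $M$ are multiples of $1/U$ of absolute value at most $U$, the instance scales to integers bounded by $((m+\nu)U)^{O(1)}$.

### 7.2 Number of breakpoints of the nested family

Exponential examples for parametric flows go back to Zadeh [21]. Here the price of length acts equally on all variables, so we use a different doubling construction.

**Proof of Theorem 3.4.3** We define polytopes $P_k\subseteq[0,D_k]^k$, functions $g_k$ on them, and numbers $A_k$. Start with $P_1=[0,1]$, $g_1=0$ and $D_1=A_1=1$. Given level $k$, put
$$B=(k+1)A_k,\qquad D_{k+1}=2D_k,\qquad A_{k+1}=B+A_k,$$
$$P_{k+1}=\{(x+\xi\mathbf 1,\ \xi):\ x\in P_k,\ 0\le\xi\le D_k\},$$
$$g_{k+1}(x+\xi\mathbf 1,\ \xi)=g_k(x)+B\xi+B\sum_{v\le k}(x_v+\xi-D_k)^+ .$$

Let $V_k(\alpha)=\min_{x\in P_k}\{g_k(x)-\alpha|x|\}$. We claim that $V_k$ has at least $2^{k-1}$ distinct slopes on $[0,A_k]$. This is clear for $V_1(\alpha)=-\alpha$. The expression minimized in $V_{k+1}(\alpha)$ is
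$$g_k(x)-\alpha|x|+\big(B-(k+1)\alpha\big)\xi+B\sum_{v\le k}(x_v+\xi-D_k)^+ .\tag{18}$$

*Case I: $0\le\alpha\le A_k$.* The last two terms are nonnegative and vanish at $\xi=0$. Thus $V_{k+1}(\alpha)=V_k(\alpha)$.

*Case II: $B\le\alpha\le B+A_k$.* Replacing each positive part by its argument bounds (18) from below by
$$g_k(x)-(\alpha-B)|x|-(k+1)(\alpha-B)\xi-kBD_k .$$
This bound is smallest at $\xi=D_k$, where it equals (18). Hence
$$V_{k+1}(\alpha)=V_k(\alpha-B)-(k+1)D_k(\alpha-B)-kBD_k .$$

The slopes in Case I are at least $-kD_k$. Those in Case II are at most $-(k+1)D_k$. So the number of slopes at least doubles, which proves the claim.

By induction, $g_k$ is a linear function plus $O(k^2)$ positive parts, and $P_k$ is given by $O(k)$ inequalities. Each positive part and each inequality involves one variable or the difference of two. Add a variable $x_0$, constrained to be zero, and write each single variable $x_v$ as $x_v-x_0$.

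On the orthant $x\ge0$, replace the constraints by a large multiple of the sum of their violations. This gives a function $g$ of the form (15) with all $\gamma_a=1$. By Hoffman's error bound, one sufficiently large multiple is an exact penalty for all $\alpha\in[0,A_k]$. Therefore, for these $\alpha$,
$$V_k(\alpha)=\min_{t\ge0}\{\phi(t)-\alpha t\},\qquad\text{where }\phi(t)=\min\{g(x):x\ge0,\ |x|=t\}.$$

If $V_k$ has slope $-t_0$ on an open interval, then $t_0$ attains this minimum throughout that interval. Also $1\le t_0\le kD_k$, since $V_k$ is concave with initial slope $-1$. Thus $t_0$ is a breakpoint of $\phi$. Apply Lemma 7.1.1 with $\tau=kD_k+1$. ∎

On an interval of budgets where all distances are affine in $t$, the objective has at most $n^2$ linear pieces. In these instances, therefore, every piecewise linear family of optimal subtrees has $2^{\Omega(\sqrt n)}$ segments. This includes the nested family of [16, 17].

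## 9 Appendices

### 9.1 Rounding lemma

**Lemma 9.1.1** Let $\lambda$ be integral. Suppose that $\tilde\pi(S)\le\Lambda_{|S|}+1$ for all $S$, and that $\tilde\pi([n])\ge\Lambda_n-1$. In $O(n\log n)$ operations one can find an integer point $\pi'\in\Pi$ with $\|\pi'-\tilde\pi\|_1\le4n+1$.

**Proof** Start with $q_i=\lfloor\tilde\pi_i\rfloor-1$. Then $q(S)\le\Lambda_{|S|}$ for all $S$, $\|q-\tilde\pi\|_1\le2n$, and $\Lambda_n-q([n])\le2n+1$. While $q([n])<\Lambda_n$, add one to a smallest component $q_i$, using a heap.

Such a step can violate an inequality only if $q(S)=\Lambda_{|S|}$ for some $S\ni i$. In that case $S$ consists of $|S|$ largest components, so all components outside $S$ equal $q_i$. Also $q_i=q(S)-q(S\setminus\{i\})\ge\lambda_{|S|}$. Hence
$$q([n])\ge\Lambda_{|S|}+(n-|S|)\lambda_{|S|}\ge\Lambda_n,$$
a contradiction. So the process ends in $\Pi$ after at most $2n+1$ steps. ∎

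### 9.2 Sums of concave functions of cardinality

The next problem includes minimum $s$–$t$ cuts in hypergraphs with submodular cardinality-based penalties. The exact reduction in [20] uses $O(\sum_j|C_j|^2)$ arcs.

**Corollary 9.2.1** Let $C_1,\dots,C_r$ be nonempty sets of total size $\mu$. Let $g_j$ be a concave integer-valued function on $\{0,\dots,|C_j|\}$ with $|g_j|\le U$. A set $S$ minimizing $\sum_jg_j(|S\cap C_j|)$ can be found by $O(\log(\mu U))$ maximum flow computations with $O(\mu\log U)$ arcs. This takes deterministic time $\mu^{1+o(1)}\log^{O(1)}U$.

**Proof** Normalize $g_j(0)=0$. Let $\Pi_j\subseteq\mathbb R^{C_j}$ be the permutahedron of the increments of $g_j$. For integer points $\pi^j\in\Pi_j$, put $z=\sum_j\pi^j$ and $\Theta(z)=\sum_v\min(0,z_v)$. By (2), every $S$ satisfies
$$\sum_jg_j(|S\cap C_j|)\ge z(S)\ge\Theta(z).\tag{19}$$

Glue the networks $N(\pi^j)$ along their common terminals. A singleton $C_j$ contributes no arcs. By path decomposition, maximizing $\Theta$ over $z+\sum_jQ(\pi^j)$ is a maximum flow problem with supplies $z_v^+$ and demands $(-z_v)^+$. By (9), each such step halves the gap to the maximum of $\Theta$ over $\sum_j\Pi_j$. The values are integers, so the maximum is reached in $O(\log(\mu U))$ steps.

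At a maximum, let $Z$ be the set of nodes that can reach a terminal with $z_v<0$ along arcs of positive capacity. Let $S$ be the set of terminals in $Z$. No $v\in S$ has $z_v>0$, since otherwise one unit of flow would increase $\Theta$. Thus $z(S)=\Theta(z)$.

No arc of positive capacity enters $Z$. By Theorem 4.2.1, the slack of $S\cap C_j$ is zero, that is, $g_j(|S\cap C_j|)=\pi^j(S\cap C_j)$ for every $j$. Both inequalities in (19) are tight, and $S$ is optimal. ∎
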